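# Carathéodory Bounds for Integer Cones from a Geometric Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X \subset \mathbb{Z}^d$ be a finite set of vectors whose entries have absolute value at most $M$, where $M \geq 1$. Eisenbrand and Shmonin proved that every nonnegative integer combination of $X$ can be written with at most $2d\log(4dM)$ of these vectors. The earlier proofs known to us first derive an inequality with the number of vectors on both sides, and then solve it. We replace these two stages by one weighted count, which needs only the binomial theorem and a geometric series. It also lowers the factor $2$ to $1.71$. We include short proofs of the companion bounds for nonnegative vectors and for sets closed under convex combinations.

**Keywords:** Carathéodory's Theorem; Integer Cone; Distinct Subset Sums; Integer Programming

## 1 Introduction

Let $X = \{x_1,\dots,x_t\} \subset \mathbb{Z}^d$. A *representation* of a vector $b$ is a vector $\lambda \in \mathbb{Z}^t_{\geq 0}$ with

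$$b = \lambda_1 x_1 + \cdots + \lambda_t x_t .$$

Its *support* is $\{j \mid \lambda_j > 0\}$ and its *value* is $\lambda_1+\cdots+\lambda_t$. The vectors that have a representation form the *integer cone* $\operatorname{int\_cone}(X)$. Logarithms are to base 2, and $\operatorname{size}(b) = \sum_{i=1}^d \log(|b_i|+1)$.

If real coefficients were allowed, Carathéodory's theorem would give a support with at most $d$ elements. For integer coefficients no function of $d$ alone suffices, but Eisenbrand and Shmonin [6] showed that the entries of the vectors matter only logarithmically. Their main theorem is the following.

**Theorem 1** ([6]). *Let $X \subset \mathbb{Z}^d$ be finite. Every $b \in \operatorname{int\_cone}(X)$ lies in the integer cone of a subset $\widetilde X \subseteq X$ with both of these properties.*

*(i) If $X \subset \mathbb{Z}^d_{\geq 0}$, then $|\widetilde X| \leq \operatorname{size}(b)$.*

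*(ii) If $M = \max_{x\in X}\|x\|_\infty \geq 1$, then $|\widetilde X| \leq 2d\log(4dM)$.*

The condition $M \geq 1$ only ensures that the logarithm is defined. If $X$ has no nonzero vector, then $b=0$ and $\widetilde X = \emptyset$ will do.

The purpose of this note is a simpler proof of part (ii). We count a subset with $k$ elements with weight $2^{-k}$. The total weight of all subsets of $\widetilde X$ is then $(3/2)^{|\widetilde X|}$, and a geometric series bounds it by a quantity that does not involve $|\widetilde X|$. The outcome is

$$(3/2)^{|\widetilde X|} \leq (4L)^d \tag{1}$$

for every positive integer $L$ such that $\|x\|_1 \leq L$ for all $x \in X$. Thus $|\widetilde X| \leq 1.71\, d\log(4L)$, and one may always take $L = dM$.

We also reprove the second theorem of [6]. Call $X$ *closed under convex combinations* if $X = \operatorname{conv}(X)\cap\mathbb{Z}^d$.

**Theorem 2** ([6]). *Let $X \subset \mathbb{Z}^d$ be finite and closed under convex combinations. If $b$ has a representation of value $\gamma$, then it has one of value $\gamma$ whose support has at most $2^d$ elements.*

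As in the proof in [6], the support may depend on $\gamma$.

### Related work

The proof of Theorem 1 (ii) in [6] has three stages. The first rewrites a representation until the $n$ vectors in use have pairwise distinct subset sums. The second places these sums in a box and obtains

$$n \leq d\log(2nM+1). \tag{2}$$

The third shows, by a chain of logarithmic estimates, that (2) fails when $n > 2d\log(4dM)$.

It is known that an extremal choice can replace the first stage. Berndt, Jansen and Klein [5, Lemma 2] take a vertex of the integer hull, and Rohwedder and Węgrzycki [9] work with lexicographically minimal solutions, a device also familiar from Gröbner bases [10]. Lemma 3 below is this known observation, and our count for part (i) is the one in [6]. The simplest earlier proof of part (ii) that we know is such an extremal choice followed by the second and third stages above.

Later papers improve the bound, and they too pass through an implicit inequality like (2). Aliev, De Loera, Oertel and O'Neill [2] obtain $2d\log(2\sqrt d M)$ from the Bombieri–Vaaler form of Siegel's lemma, and [5] reaches the same order by concentration of measure. Berndt, Brinkop, Jansen, Mnich and Stamm [4] use the parameter $L$. They prove $2d\log(1.46L)$, among other bounds, by solving an implicit inequality with tangent lines or the Lambert $W$ function. Their elementary variant [4, Lemma 17] counts the lattice points of an $\ell_1$-ball and is implicit as well. We claim no improvement on the best of these bounds. Our contribution is a count that leaves no such inequality to solve.

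Weighting distinct subset sums is an old idea. Ryavec (see [3]) used the inequality $\prod_a (1+q^a) < 1/(1-q)$, for $0<q<1$, to bound the sum of the reciprocals of positive integers $a$ with distinct subset sums. Our count adapts this inequality to vectors with entries of either sign, at one fixed value of $q$. Recently Gu [7] used Gaussian weights to obtain asymptotic bounds, in fixed dimension, for nonnegative vectors with distinct subset sums. We do not know of an earlier proof of Theorem 1 by a weighted count.

## 2 Proofs of the theorems

Write $u \prec v$ if the first nonzero entry of $v-u$ is positive. This is the *lexicographic order*. Every nonempty subset of $\mathbb{Z}^t_{\geq 0}$ has a least element in this order: minimize the first entry, then the second, and so on. For $I \subseteq \{1,\dots,t\}$, let $\chi_I \in \{0,1\}^t$ be its incidence vector and put $s(I) = \sum_{j\in I} x_j$.

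**Lemma 3.** *Let $S$ be the support of the lexicographically least representation $\lambda$ of $b \in \operatorname{int\_cone}(X)$. Then the sums $s(I)$, $I \subseteq S$, are pairwise distinct.*

*Proof.* Suppose that $s(I) = s(J)$ for distinct $I,J \subseteq S$, named so that $\chi_J \prec \chi_I$. Since $\chi_I \leq \lambda$, the vector $\lambda - \chi_I + \chi_J$ is a representation of $b$. It precedes $\lambda$, a contradiction. $\square$

*Proof of Theorem 1.* Take $S$ from Lemma 3, and put $\widetilde X = \{x_j \mid j \in S\}$ and $n = |S|$.

(i) The $2^n$ distinct integer vectors $s(I)$, $I\subseteq S$, satisfy $0 \leq s(I) \leq b$. Hence $2^n \leq \prod_{i=1}^d (b_i+1) = 2^{\operatorname{size}(b)}$.

(ii) Let $L$ be a positive integer with $\|x\|_1 \leq L$ for all $x \in X$. Then

$$\Big(\frac32\Big)^{n} = \sum_{I\subseteq S} 2^{-|I|} \;\leq\; \sum_{I\subseteq S} 2^{-\|s(I)\|_1/L} \;\leq\; \sum_{z\in\mathbb{Z}^d} 2^{-\|z\|_1/L} = \Big(\sum_{k\in\mathbb{Z}} 2^{-|k|/L}\Big)^{d} \leq\; (4L)^d .$$

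The first inequality holds because $\|s(I)\|_1 \leq L|I|$, the second because the $s(I)$ are distinct, and the third because

$$\sum_{k\geq 0} 2^{-k/L} \leq \sum_{k\geq 0} 2^{-\lfloor k/L\rfloor} = L\Big(1+\frac12+\frac14+\cdots\Big) = 2L .$$

This proves (1). Since $3/2 > \sqrt2$, the choice $L = dM$ gives $n \leq 2d\log(4dM)$. $\square$

For Theorem 2 we keep the parity argument of [6], which is credited there to Hayes and Larman [8]. The lexicographic order takes the place of the Euclidean potential used in [6], so no estimate is needed.

*Proof of Theorem 2.* Number $X$ so that $x_1 \prec \cdots \prec x_t$, and let $\lambda$ be the lexicographically least representation of $b$ of value $\gamma$. If its support has more than $2^d$ elements, it contains indices $i<j$ with $x_i \equiv x_j \pmod 2$. The midpoint of $x_i$ and $x_j$ is integral, so it is some $x_k \in X$. From $x_i \prec x_k \prec x_j$ we get $i<k<j$. Decrease $\lambda_i$ and $\lambda_j$ by one and increase $\lambda_k$ by two. The result is a representation of $b$ of value $\gamma$ that precedes $\lambda$, a contradiction. $\square$

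## 3 Applications

The two applications in [6] follow in the same way. The statements below are known; see [1, Theorem 5] and [4] for sharper forms of Corollary 4.

### Integer programming

In [6] the objective function is appended to the constraints as an extra row. If the extremal choice is made among the optimal solutions, the objective does not enter the bounds.

**Corollary 4.** *Let $A \in \mathbb{Z}^{d\times t}$, $b \in \mathbb{Z}^d$ and $c \in \mathbb{R}^t$, and suppose that $\min\{c^Ty \mid Ay=b,\ y \in \mathbb{Z}^t_{\geq 0}\}$ is attained. Then there is an optimal solution whose number $n$ of nonzero entries has both of these properties.*

*(i) If $A$ is nonnegative, then $n \leq \operatorname{size}(b)$.*

*(ii) If a positive integer $L$ bounds the $\ell_1$-norm of every column of $A$, then $n \leq 1.71\,d\log(4L)$.*

*Proof.* Let $x_1,\dots,x_t$ be the columns of $A$, let $y$ be the lexicographically least optimal solution, and let $S$ be its support. Suppose that $s(I)=s(J)$ for distinct $I,J \subseteq S$. The two vectors $y \pm (\chi_J-\chi_I)$ are feasible and have average $y$, so both are optimal. One of them precedes $y$, a contradiction. Hence the sums $s(I)$, $I\subseteq S$, are distinct, and both counts in the proof of Theorem 1 apply unchanged. $\square$

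### Cutting stock

An instance consists of item lengths $a \in \mathbb{Z}^d_{>0}$, demands $b \in \mathbb{Z}^d_{>0}$ and a stock length $\beta \in \mathbb{Z}_{>0}$. Its set of *patterns* is $X = \{x \in \mathbb{Z}^d_{\geq 0} \mid a^Tx \leq \beta\}$, and one seeks a representation of $b$ of minimum value.

**Corollary 5.** *If $a_i \leq \beta$ for all $i$, then some optimal solution uses at most $\min\{\operatorname{size}(b), 2^d\}$ different patterns.*

*Proof.* The unit vectors are patterns, so $b$ has a representation, and therefore one of minimum value $\gamma$. Corollary 4 (i) gives an optimal solution with at most $\operatorname{size}(b)$ patterns. The finite set $X$ consists of all integer points of a simplex, so Theorem 2, applied with this $\gamma$, gives one with at most $2^d$ patterns. Take the sparser of the two. $\square$
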